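\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of a Maximization Oracle in Kernelized and Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling uses its decision set only to maximize a sampled function, and its regret bounds exceed those of optimistic algorithms by the square root of the dimension. We determine how much of this loss is forced on every algorithm that works through polynomially many such maximizations. For linear rewards in dimension $d$ and adaptively chosen decision sets, the optimal regret over $T$ rounds is $d^{5/4}\sqrt T$, up to logarithmic factors. The upper bound comes from a polynomial-time algorithm and improves on the long-standing rate $d^{3/2}\sqrt T$. The lower bound shows that the statistical optimum $d\sqrt T$ is out of reach. The algorithm re-optimizes over past decision sets, and this is necessary: without access to them, the rate $d^{3/2}\sqrt T$ of Thompson sampling is optimal. For decision sets fixed in advance there is no loss. The upper bounds hold for general kernels on discretized domains, in terms of the maximum information gain.
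\end{abstract}

\section{Introduction}

A bandit algorithm for a very large decision set has to solve an optimization problem in each round, and which problem it solves matters. Suppose that rewards are linear in $d$ features, and that the decisions available in a round form a polytope, or the set of matchings of a graph. Maximizing a candidate reward function is then easy. Maximizing an upper confidence bound is NP-hard already for polytopes \citep{dani}.

The known regret bounds follow this divide. Optimistic algorithms attain the minimax rate $\tilde O(d\sqrt T)$ \citep{dani,abbasi}. Algorithms that only maximize linear functions attain $\tilde O(d^{3/2}\sqrt T)$. This is the rate of the efficient variant of Confidence Ball \citep{dani}, of Thompson sampling \citep{agrawal,abeille} and of inverse gap weighting with spanners \citep{zhu}. To our knowledge, no better rate is known for such algorithms when the decision sets change adaptively.

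\citet{cg} met the same gap for reward functions in a reproducing kernel Hilbert space (RKHS). On a domain of dimension $d_0$, their IGP-UCB has regret $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. Their Gaussian process Thompson sampling (GP-TS) has regret $\tilde O(\gamma_T\sqrt{d_0T})$. They asked whether the additional factor can be removed, and raised the computational side of optimizing sampled functions.

We study the question behind both gaps: \emph{what is the least regret of any algorithm that reaches its decision sets only by maximizing functions from the model?} Our contributions are as follows.
\begin{itemize}
\item We give Hindsight Thompson Sampling (H-TS), a polynomial-time algorithm with regret $\tilde O(d^{5/4}\sqrt T)$ for adaptively chosen decision sets. For kernels it replaces $\gamma_T$ in the bound of GP-TS by $\gamma_T^{3/4}$.
\item We prove a matching lower bound for all algorithms that perform polynomially many maximizations, whatever else they compute.
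\item We prove that the regret of Thompson sampling, additional factor included, is optimal among the algorithms in this class that maximize only over the current decision set.
\item We give Layered Thompson Sampling (L-TS), which attains $\tilde O(d\sqrt T)$ with $O(\ln^2T)$ maximizations per round when the decision sets are fixed in advance.
\end{itemize}

\begin{center}
\begin{tabular}{lccc}
\hline
Minimax regret, up to logarithms & Unrestricted & Oracle for current & Oracle for\\
& access & and past sets & current set\\ \hline
Sets fixed in advance & $d\sqrt T$ & $d\sqrt T$ & $d\sqrt T$\\
Sets chosen adaptively & $d\sqrt T$ & $d^{5/4}\sqrt T$ & $d^{3/2}\sqrt T$\\ \hline
\end{tabular}
\end{center}

\section{Problem Statement}

Let $k$ be a positive semi-definite kernel of finite rank $d$ on a domain $D$, with $k(x,x)\le1$. This covers the linear kernel, and every kernel on a discretized domain such as the one used by GP-TS. We identify an arm with its feature vector. Thus $D$ is a subset of the unit ball of $\R^d$, assumed compact, and the reward function is $f(x)=\inner{x}{\theta}$.

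In round $t=1,\dots,T$ the environment chooses a nonempty compact decision set $D_t\subset D$ with at most $N\le\infty$ elements. The learner plays $x_t\in D_t$ and observes $y_t=f(x_t)+\epsilon_t$. An \emph{adaptive} environment may base $D_t$ on $\theta$, on all earlier arms and rewards, and on its own randomness, as in \citet{abbasi} and \citet{agrawal}. An \emph{oblivious} environment fixes the sets in advance, and draws each $\epsilon_t$ independently from a law that depends only on $t$ and $x_t$.

\textbf{Oracle Access.} The learner does not see $D_t$. In round $t$ it may submit any $s\le t$ and $w\in\R^d$ to an oracle, which returns a maximizer of $\inner{x}{w}$ over $D_s$. Ties are broken by a measurable rule fixed together with $D_s$. The learner must play a point that the oracle has returned for $D_t$. We call the learner \emph{current-set} if it only submits $s=t$. When the sets have explicit descriptions, access to past sets amounts to storing those descriptions.

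\textbf{Regret.} We bound the expectation of $R_T=\sum_{t=1}^T\big(\max_{x\in D_t}f(x)-f(x_t)\big)$. The horizon $T$ is known.

\textbf{Regularity Assumptions.} We assume that $\norm\theta\le1$ and that $\epsilon_t$ is $1$-sub-Gaussian conditionally on everything up to the choice of $x_t$. For an RKHS norm bound $B$ and a noise level $R$, the regret bounds are multiplied by $\max\{B,R\}$. The bounds involve
\[
\gamma_T=\max_{u_1,\dots,u_T\in D}\tfrac12\ln\det\Big(I+\sum_{i=1}^Tu_iu_i^\top\Big),\qquad m=\min\{d,\,4\ln(2N)\}.
\]
The learner knows these numbers, or upper bounds that are then used in their place. For the linear kernel, $\gamma_T=O(d\ln T)$. For the discretization of \citet{cg}, $m=\tilde O(d_0)$. We write $\norm x_P^2=x^\top Px$, and $C$ denotes an absolute constant that may change from line to line.

\section{Algorithms}

\textbf{Design philosophy.} Both algorithms explore by maximizing random functions $\mu+\rho\zeta$, where $\mu$ is an estimate of $\theta$ and $\zeta$ is a centered Gaussian process posterior sample. GP-TS multiplies the posterior variance by about $\gamma_T$, so that every single round is optimistic with constant probability. H-TS uses a factor of only about $\sqrt{\gamma_T}$. It compensates by looking back. Later data reveal good arms that were missed in earlier rounds, and $\mu$ is moved in their favor.

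\subsection{Finding Uncertain Arms}

Fix a round $t$, an estimate $\mu$ and a tolerance $\kappa>0$. Let $\hat x$ maximize $\inner x\mu$ over $D_t$, and put
\begin{equation}\label{eq:gap}
\Delta(x)=\inner{\hat x-x}{\mu},\qquad \omega(x)=1+\frac{\Delta(x)}{\kappa},\qquad \bar x=\frac{x}{\sqrt{\omega(x)}} .
\end{equation}
Playing $x$ with probability $1/\omega(x)$ costs at most $\kappa$ in estimated regret and contributes $\bar x\bar x^\top$ to the design.

Let $L=\lceil10\ln(2T)\rceil$. Given a matrix $P\succ0$, the routine $\textsc{Probe}(P)$ repeats the following steps $22L$ times.
\begin{enumerate}
\item Draw $\zeta\sim\cN(0,P)$, and compute $X_0=\max_{x\in D_t}|\inner x\zeta|$ with two oracle calls.
\item If $X_0>0$, maximize each of the functions $\mu\pm(2^j\kappa/X_0)\zeta$, $j=1,\dots,L$, over $D_t$.
\end{enumerate}
Among all the points $u$ so obtained, it returns one with the largest $\norm{\bar u}_P$.

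\subsection{Hindsight Thompson Sampling (H-TS)}

With $C_0$ a sufficiently large absolute constant, set
\[
\beta=\max\{\sqrt{\gamma_T},\,C_0L^2\},\qquad \kappa=\sqrt{m\beta^3/T},\qquad \eta=\frac{\kappa}{16000\,m\beta},\qquad v=6\sqrt\beta .
\]
In round $t$ the algorithm holds an estimate $\mu_t$, and $\hat x_t,\Delta_t$ refer to \eqref{eq:gap} with $\mu=\mu_t$. It draws its arm from a distribution $p_t$ with second moment matrix $\Sigma_t=\E_{x\sim p_t}[xx^\top]$. Define
\[
V_t=\Big(\beta^2+\frac{\beta t}{T}\Big)I+\sum_{s<t}\Sigma_s,\qquad V_t^+=V_t+\Sigma_t,\qquad M_t=V_t+\beta\Sigma_t,\qquad \Lambda_t=\Sigma_t+\frac IT .
\]
Each round leaves behind a smoothed optimal value $h_t$ and a regression step $S_t$:
\begin{equation}\label{eq:hS}
h_t(w)=\max_{a\in\conv D_t}\Big\{\inner aw+\tfrac12\Delta_t(a)-\frac\eta\beta\norm a^2_{\Lambda_t^{-1}}\Big\},\qquad
S_t(w)=M_t^{-1}(V_tw+\beta x_ty_t).
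\end{equation}
The \emph{hindsight value} of a parameter $w$ is
\[
H_t(w)=\sum_{s\le t}h_s\big(S_s\circ S_{s+1}\circ\dots\circ S_{t-1}(w)\big),
\]
where the empty composition is the identity. The steps run backward in time. Round $s$ is therefore judged by a version of $w$ corrected with the data gathered \emph{after} $D_s$ was chosen. For a function $F$ and a matrix $M\succ0$, write
\[
F^{M}(w)=\sup_u\Big\{F(w+u)-\frac1{2\eta}\norm u_M^2\Big\}.
\]
The direction in which the estimate is moved is
\begin{equation}\label{eq:z}
z_t=\eta V_t^{-1}\nabla U_t(\mu_t),\qquad\text{where}\quad U_t(w)=\E_{\zeta\sim\cN(0,V_t^{-1})}\big[H_t^{M_t}(w+v\zeta)\big].
\end{equation}

\begin{algorithm}[h]
\caption{Hindsight Thompson Sampling (H-TS)}
\begin{algorithmic}
\STATE Set $\mu_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\hat x_t$ and $u_0=\textsc{Probe}(V_t^{-1})$. Set $G_0=I$.
\STATE For $i=1,\dots,T$, compute $u_i=\textsc{Probe}(G_{i-1}^{-1})$ and set $G_i=G_{i-1}+\bar u_i\bar u_i^\top$.
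\STATE Let $p_t$ put mass $\frac1{2\omega(u_0)}$ on $u_0$, mass $\frac1{2T\omega(u_i)}$ on $u_i$ for $i\ge1$, and the rest on $\hat x_t$.
\STATE Compute an approximation $\hat z_t$ of $z_t$ as in Lemma \ref{lem:concave}(c).
\STATE Play $x_t\sim p_t$ and observe $y_t$.
\STATE Set $\mu_{t+1}=(V_t^+)^{-1}\big(V_t\mu_t+x_ty_t+\frac\beta8\Sigma_t\hat z_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textit{\textbf{Discussion.}} Biasing an estimate toward parameters that promise high rewards in past rounds is the idea of reward-biased estimation \citep{kumar} and of Feel-Good Thompson Sampling \citep{zhang}. The bias term is convex in the parameter, which makes the resulting objective non-concave. The backward steps shrink the curvature of the old terms, just enough for the problem defining $H_t^{M_t}$ to be concave.

\subsection{Layered Thompson Sampling (L-TS)}

For oblivious environments no hindsight is needed. There are $n=\lceil\log_4T\rceil$ levels, with probabilities $q_j\propto4^j$ and tolerances $\kappa_j=2^{n-j}\sqrt{m(1+\gamma_T)/T}$. Each round $s$ is assigned to a level $j_s$. Let
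\[
V_t^j=I+\sum_{s<t:\,j_s=j}x_sx_s^\top,\qquad \mu_t^j=(V_t^j)^{-1}\sum_{s<t:\,j_s=j}x_sy_s,\qquad \mu_t^0=0 .
\]

\begin{algorithm}[h]
\caption{Layered Thompson Sampling (L-TS)}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Draw $j=j_t\in\{1,\dots,n\}$ with probabilities $(q_j)$.
\STATE Compute $\hat x$ and $u=\textsc{Probe}\big((V_t^j)^{-1}\big)$, with $\mu=\mu_t^{j-1}$ and $\kappa=\kappa_j$ in \eqref{eq:gap}.
\STATE Play $u$ with probability $1/\omega(u)$, and $\hat x$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Regret Bound of H-TS}

\begin{theorem}\label{thm:upper}
H-TS makes $O(T^8)$ oracle calls and a number of arithmetic operations polynomial in $d$ and $T$. In every adaptive environment,
\[
\E R_T\le C\big(\gamma_T^{3/4}+\ln^3(2T)\big)\sqrt{mT}.
\]
In particular, for the linear kernel and arbitrary compact decision sets, $\E R_T=\tilde O(d^{5/4}\sqrt T)$.
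\end{theorem}

\textbf{Improvement over Thompson sampling.} In our notation, the bounds of \citet{agrawal} and \citet{cg} are $\tilde O(\gamma_T\sqrt{mT})$. Theorem \ref{thm:upper} gains a factor $\gamma_T^{1/4}$. On a discretized domain the rank $d$ may be huge, but neither the regret bound nor the number of calls grows with it. Every function passed to the oracle is a multiple of a Gaussian process sample path plus a finite kernel expansion.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge12$, $\ell$, $T$ and $Q$ be integers with $Q\ge T\ge16\ell d^2$ and $\ln(QT)\le\ell\le d$. Consider the linear kernel on the unit ball of $\R^d$ with standard normal noise, and any learner that makes at most $Q$ oracle calls.
\begin{itemize}
\item[(a)] There are $\theta$ with $\norm\theta\le1$ and an adaptive environment with $|D_t|\le e^{3\ell}$ such that
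\[
\E R_T\ge c\,d^{3/4}\sqrt{\ell T/\ln(QT)} .
\]
\item[(b)] If the learner is current-set, the same holds with $d$ in place of $d^{3/4}$.
\end{itemize}
\end{theorem}

\textbf{Comparison with the upper bounds.} In these instances $\gamma_T=O(d\ln T)$ and $m=O(\ell)$. For polynomial $Q$, part (a) therefore matches Theorem \ref{thm:upper} up to logarithms in each of $\gamma_T$, $m$ and $T$. In the same way, part (b) matches the bound $\tilde O(\gamma_T\sqrt{mT})$ of Thompson sampling, which makes one call per round.

\textbf{Comparison with optimism.} OFUL \citep{abbasi} has regret $\tilde O(d\sqrt T)$ on the same instances. Taking $\ell=d$ shows that any learner with that regret needs $\exp(\tilde\Omega(\sqrt d))$ oracle calls.

\subsection{Regret Bound of L-TS}

\begin{theorem}\label{thm:oblivious}
For $T\ge2$, L-TS is a current-set learner that makes $O(\ln^2T)$ oracle calls per round. In every oblivious environment, $\E R_T\le C\sqrt{m(1+\gamma_T)T}$.
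\end{theorem}

For the linear kernel this is $O(d\sqrt{T\ln T})$, against the lower bound $\Omega(d\sqrt T)$ of \citet{dani}. On the fixed domain of \citet{cg}, with independent noise, it is $\tilde O(\sqrt{d_0\gamma_TT})$. Hence the losses in Theorem \ref{thm:lower} need both the oracle restriction and the adaptivity of the sets.

\section{Overview of Techniques}

This section explains the ideas. Complete proofs are in the appendix.

\textbf{Proof Sketch for Theorem \ref{thm:upper}.} An adaptive environment can align $D_s$ with the error of any estimate built from the past. It cannot align $D_s$ with future noise. Because the steps are composed backward, $S_s\circ\dots\circ S_T(\theta)-\theta$ is a sum of martingale differences that all come after $D_s$. By Jensen's inequality, the expected hindsight value of $\theta$ is then at least the optimal total reward, up to the smoothing error in $h_s$.

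We bound the hindsight value by a potential of the form $U_t(\mu_t)+\frac4\eta\norm{\theta-\mu_t}_{V_t}^2$. A regression step changes the first term by a drift and a noise. The drift is linear in the unknown $\theta-\mu_t$, and the move along $z_t$ cancels it through the second term. The noise is absorbed by the Gaussian smoothing. A variance inflation $\beta$ costs $\sqrt{\beta m\gamma_TT}$. It also makes old curvature decay $\beta$ times faster, so that keeping the problem concave costs only $\gamma_T\sqrt{mT/\beta}$. The two costs balance at $\beta=\sqrt{\gamma_T}$.

\textbf{Proof Sketch for Theorem \ref{thm:lower}.} Each decision set consists of many short arms and one long arm. The oracle returns the long arm only for a query that is unusually well aligned with it. For (b), the long arm points along the part of $\theta$ that the learner does not yet know, so no query finds it. If past sets can be queried, that arm is found later and gives $\theta$ away. For (a) we therefore use about $\sqrt d$ phases, each with one long arm whose correlation with the unknown part is about $d^{-1/4}$. A phase is too short for its arm to be found, and disclosing all the earlier arms changes the posterior precision only by a constant factor.

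\textbf{Proof Sketch for Theorem \ref{thm:oblivious}.} The arms of a level do not depend on the rewards of that level. Its estimation error is thus controlled by a Gaussian width, which is the quantity that \textsc{Probe} reduces. An induction over the levels finishes the proof.

\medskip
\textbf{Related work.} \citet{hamidi} showed that the variance inflation in linear Thompson sampling cannot be dropped. Their result concerns one algorithm, whereas Theorem \ref{thm:lower} concerns all oracle algorithms. The rate $\tilde O(d\sqrt T)$ is attainable efficiently on a fixed convex set \citep{hazan}, and by randomized exploration on smooth, strongly convex sets \citep{ajp}. For kernels on a fixed low-dimensional domain the optimal rate is $\sqrt{\gamma_TT}$ up to logarithms \citep{valko,ma}. \citet{roy} analyze GP-TS without discretization. \citet{lattimore} and \citet{hu} show that the confidence width $\sqrt{\gamma_T}$ cannot be reduced in general, so sharper intervals alone would not give Theorem \ref{thm:upper}.

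Several of our tools have earlier sources. The reweighted arms $\bar x$ and the search over scales in \textsc{Probe} follow \citet{zhu}, who build on \citet{abe}. \citet{katz} computed Gaussian width designs with an oracle. The backward composition is a form of the decorrelation of \citet{deshpande}. Hiding a long direction from an oracle is the argument behind the hardness of estimating the diameter of a convex body \citep{brieden}. The levels of L-TS descend from \citet{auer}, and the induction over them from \citet{simchi}.

\section{Conclusion}

Working through a maximization oracle multiplies the minimax regret of linear bandits by $1$, $d^{1/4}$ or $d^{1/2}$, up to logarithms. Which case applies depends on how the decision sets are chosen and on whether they can be revisited.

The results have limits. The upper bounds are in expectation, and the running time of H-TS is a large polynomial. The lower bounds are worst-case over kernels and use changing decision sets, so they do not determine the regret of GP-TS itself on a fixed domain. They also count oracle calls. Whether $d^{5/4}$ remains optimal for explicitly described sets, under a standard complexity assumption, is open.

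\section*{Appendix}

Since $R_T\le2T$, we may assume in the upper bounds that $T$ exceeds any given absolute constant.

\section*{A. Auxiliary Results}

\begin{lemma}\label{lem:info}
\begin{itemize}
\item[(a)] Let $a_1,\dots,a_T$ be points of $D$ multiplied by numbers in $[0,1]$, and let $G_i=I+\sum_{j\le i}a_ja_j^\top$. Then $\sum_i\norm{a_i}^2_{G_{i-1}^{-1}}\le4\gamma_T$.
\item[(b)] Let $\Sigma_1,\dots,\Sigma_T$ be second moment matrices of distributions on $D$. Then $\sum_t\tr\big((I+\sum_{s<t}\Sigma_s)^{-1}\Sigma_t\big)\le12\gamma_T$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $x\le2\ln(1+x)$ on $[0,1]$. So the sum in (a) is at most $2\ln\det G_T\le4\gamma_T$, and the sum in (b) is at most $2\ln\det(I+\sum_t\Sigma_t)$. Now choose $a_i\in D$ to maximize $\norm{a}_{G_{i-1}^{-1}}$. Part (a) gives $\max_{x\in D}\norm x^2_{G_T^{-1}}\le4\gamma_T/T$. Hence
\[
\ln\det\Big(I+\sum_t\Sigma_t\Big)\le\ln\det\Big(G_T+\sum_t\Sigma_t\Big)\le\ln\det G_T+\sum_t\tr(G_T^{-1}\Sigma_t)\le6\gamma_T.\qedhere
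\]
\end{proof}

In the setting of \eqref{eq:gap}, define $\cW(P)=\E_{\zeta\sim\cN(0,P)}\max_{x\in D_t}\inner{\bar x}{\zeta}^2$.

\begin{lemma}\label{lem:probe}
Let $\sigma=\max_{x\in D_t}\norm{\bar x}_P$. Then $\sigma^2\le\cW(P)\le m\sigma^2$. If $\omega\le(2T)^5$ on $D_t$, then with probability at least $1-e^{-L}$ the output $u$ of $\textsc{Probe}(P)$ satisfies
\begin{equation}\label{eq:probe}
\cW(P)\le1000\,m\norm{\bar u}_P^2 .
\end{equation}
\end{lemma}
\begin{proof}
Assume $D_t\ne\{0\}$, and let $Y=\sup_{x\in D_t\setminus\{0\}}\inner x\zeta^2/\norm x_P^2$. Cauchy--Schwarz gives $\E Y\le d$, and $\E e^{Y/4}\le\sqrt2N$ gives $\E Y\le4\ln(2N)$. So $\E Y\le m$, and the first claim follows.

Let $X=\max_x|\inner{\bar x}\zeta|$. The Gaussian Poincar\'e inequality bounds its variance by $\sigma^2$, and $\E X\ge\sqrt{2/\pi}\,\sigma$. Thus $\cW(P)=\E X^2\le(1+\pi/2)(\E X)^2$. By the Paley--Zygmund inequality, $X^2\ge\cW(P)/11$ with probability at least $1/11$. By Markov's inequality, with probability at least $1/22$ this holds together with $Y\le22m$. So some repetition has both properties, except with probability $e^{-L}$.

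Consider such a repetition. Let $x'$ attain $X$, and put $\omega'=\omega(x')$. Since
\[
1\le\sqrt{\omega'}X_0/X\le\max_{D_t}\omega\le2^{L-1},
\]
one of the scales $\rho=2^j\kappa/X_0$ lies between $2\kappa\sqrt{\omega'}/X$ and $4\kappa\sqrt{\omega'}/X$. The point $x$ returned for this scale and the appropriate sign maximizes $\pm\rho\inner x\zeta-\kappa\omega(x)$. The value at $x'$ is at least $\kappa\omega'$. Therefore
\[
\rho|\inner x\zeta|\ge\kappa(\omega(x)+\omega')\ge2\kappa\sqrt{\omega(x)\omega'} .
\]
It follows that $|\inner{\bar x}\zeta|\ge X/2$, and so $\norm{\bar x}_P^2\ge X^2/(4Y)\ge\cW(P)/(968m)$.
\end{proof}

The next lemma says that, after Gaussian smoothing, a small centered perturbation raises a convex function by hardly more than a Gaussian of comparable covariance does.

\begin{lemma}\label{lem:gauss}
Let $g:\R^d\to\R$ be convex with a $K$-Lipschitz gradient. Let $X$ be centered and square integrable, let $Z\sim\cN(0,9\Cov X)$, and let $\zeta\sim\cN(0,I)$ be independent of both. Put $\psi(x)=\norm x^2\big(e^{-L}+\mathbf 1\{\norm x^2>1/(8L)\}\big)$. Then
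\[
\E g(\zeta+X)\le\E g(\zeta+Z)+K\,\E[\psi(X)+\psi(Z)] .
\]
\end{lemma}
\begin{proof}
Let $u(x)=\E g(x+\zeta)$ and $A=\nabla^2u(0)$. We have $\nabla^2u(x)=\E\nabla^2g(x+\zeta)$, where $0\preceq\nabla^2g\preceq KI$ almost everywhere.

Suppose $\norm x^2\le1/(8L)$. The ratio of the densities of $\cN(x,I)$ and $\cN(0,I)$ at the point $x+\zeta$ is at most $3$ unless $\inner x\zeta>1/2$. That event has probability at most $e^{-L}$. Hence $\nabla^2u(x)\preceq3A+Ke^{-L}I$. Exchanging the roles of $0$ and $x$ gives $A\preceq3\nabla^2u(x)+Ke^{-L}I$. By Taylor's formula,
\[
\tfrac16\norm x_A^2-K\psi(x)\le u(x)-u(0)-\inner{\nabla u(0)}x\le\tfrac32\norm x_A^2+K\psi(x).
\]
These inequalities also hold when $\norm x^2>1/(8L)$, since $0\preceq\nabla^2u\preceq KI$. Apply the upper bound to $X$ and the lower bound to $Z$, and use $\frac32\E\norm X_A^2=\frac16\E\norm Z_A^2$.
\end{proof}

\section*{B. Analysis of H-TS (Theorem \ref{thm:upper})}

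We show that $\E R_T\le C\sqrt{m\beta^3T}=CT\kappa$. This is trivial if $\kappa>1$. So assume $\kappa\le1$, which gives $m\beta^3\le T$ and $\eta\le1$.

Let $\E_t$ denote expectation conditional on everything that precedes the draw of $x_t$, including $D_t$, $p_t$ and $\hat z_t$. Put
\[
\Pi_t=M_t^{-1}V_t,\qquad \Pi_{s,t}=\Pi_s\Pi_{s+1}\cdots\Pi_{t-1},\qquad \nu_t=x_ty_t-\Sigma_t\theta,\qquad \tau_t=\tr(V_t^{-1}\Sigma_t).
\]
Then $\E_t\nu_t=0$, and $\sum_t\tau_t\le12\beta^2$ by Lemma \ref{lem:info}(b). Let $F_t=H_t\circ S_t$, $F_0=0$ and $V_0^+=\beta^2I$. The definitions give
\begin{equation}\label{eq:rec}
H_t=F_{t-1}+h_t,\qquad M_t=V_{t-1}^++\beta\Lambda_t,\qquad V_{t-1}^+\preceq V_t\preceq\Big(1+\frac1{\beta T}\Big)V_{t-1}^+ .
\end{equation}

\subsection*{The hindsight problem is concave}

\begin{lemma}\label{lem:concave}
\begin{itemize}
\item[(a)] $\beta\sum_{s\le t}\Pi_{s,t}^\top\Lambda_s\Pi_{s,t}\preceq M_t$.
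\item[(b)] The function $\bar H=H_t^{M_t}$ is convex and differentiable, and
\[
\bar H(w+u)\le\bar H(w)+\inner{\nabla\bar H(w)}u+\frac1{2\eta}\norm u^2_{M_t} .
\]
The same is true of $U_t$.
\item[(c)] With $O(T^7)$ oracle calls one can compute $\hat z_t$ such that $\E\norm{\hat z_t-z_t}_{V_t}^2\le1/T$ and $\norm{\hat z_t}_{V_t}\le T$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The case $t=1$ follows from \eqref{eq:rec}. For $t>1$, by induction, the left side is at most
\[
\beta\Lambda_t+\Pi_{t-1}^\top M_{t-1}\Pi_{t-1}=\beta\Lambda_t+V_{t-1}M_{t-1}^{-1}V_{t-1}\preceq\beta\Lambda_t+V_{t-1}\preceq M_t .
\]

(b) For $\ba=(a_1,\dots,a_t)$, put $g(\ba)=\sum_s\Pi_{s,t}^\top a_s$ and $\norm\ba_*^2=\beta^{-1}\sum_s\norm{a_s}^2_{\Lambda_s^{-1}}$. By Cauchy--Schwarz and (a), $\inner{g(\ba)}u\le\norm\ba_*\norm u_{M_t}$ for all $u$. That is,
\begin{equation}\label{eq:dual}
\norm{g(\ba)}_{M_t^{-1}}\le\norm\ba_* .
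\end{equation}
Insert \eqref{eq:hS} in the definition of $\bar H$ and take the supremum over $u$ first. This shows that $\bar H(w)$ is the maximum over $\ba\in\prod_s\conv D_s$ of
\[
\Psi_w(\ba)=\sum_{s\le t}\Big(\inner{a_s}{S_s\circ\dots\circ S_{t-1}(w)}+\tfrac12\Delta_s(a_s)\Big)-\eta\norm\ba_*^2+\frac\eta2\norm{g(\ba)}^2_{M_t^{-1}} .
\]
By \eqref{eq:dual}, $\Psi_w$ is a strongly concave quadratic. Its maximizer $\ba^w$ satisfies
\begin{equation}\label{eq:strong}
\Psi_w(\ba)\le\bar H(w)-\frac\eta2\norm{\ba-\ba^w}_*^2
\end{equation}
for every feasible $\ba$. Also $\Psi_{w+u}(\ba)=\Psi_w(\ba)+\inner{g(\ba)}u$. With \eqref{eq:dual} and \eqref{eq:strong}, this gives
\[
0\le\bar H(w+u)-\bar H(w)-\inner{g(\ba^w)}u\le\max_{r\ge0}\Big(r\norm u_{M_t}-\frac\eta2r^2\Big)=\frac{\norm u^2_{M_t}}{2\eta} .
\]
So (b) holds for $\bar H$, with $\nabla\bar H(w)=g(\ba^w)$. It passes to $U_t$ by averaging.

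(c) Draw $T^3$ independent points $w=\mu_t+v\zeta$ with $\zeta\sim\cN(0,V_t^{-1})$. For each of them, run $T^3$ steps of the Frank--Wolfe method on $\Psi_w$, and let $\hat z_t$ be the average of the resulting vectors $\eta V_t^{-1}g(\ba)$. A step maximizes a linear function over $\prod_s\conv D_s$, which takes one call for each $s\le t$.

Feasible points have $\norm\ba_*^2\le T^2/\beta$, so the curvature constant of $-\Psi_w$ is at most $8\eta T^2/\beta$. After $j$ steps the error is at most twice this constant divided by $j+2$ \citep[Theorem 1]{jaggi}. By \eqref{eq:strong}, each output has $\norm{\ba-\ba^w}_*^2\le32/(\beta T)$.

Since $M_t\preceq2V_t$ and $\eta\le1$, \eqref{eq:dual} gives $\norm{\eta V_t^{-1}g(\ba)}_{V_t}^2\le2\norm\ba_*^2$ for all $\ba$. Thus $\norm{\hat z_t}_{V_t}\le T$, the squared optimization error is at most $64/(\beta T)$, and the Monte Carlo variance is at most $2/(\beta T)$. The claim follows because $\beta\ge C_0$.
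\end{proof}

The probes make $O(T^2L^2)$ calls in total, so the complexity claims of Theorem \ref{thm:upper} follow.

\subsection*{Hindsight does not underestimate}

\begin{lemma}\label{lem:jensen}
$\E F_T(\theta)\ge\sum_t\E h_t(\theta)$.
\end{lemma}
\begin{proof}
We have $S_s(\theta+u)=\theta+\Pi_su+\beta M_s^{-1}\nu_s$ for all $u$. Therefore
\[
S_t\circ\dots\circ S_T(\theta)=\theta+\beta\sum_{s=t}^T\Pi_{t,s}M_s^{-1}\nu_s .
\]
The matrix $\Pi_{t,s}M_s^{-1}$ is bounded and is determined before $x_s$ is drawn. So the right side has mean $\theta$ under $\E_t$. The function $h_t$ is convex and is determined before $x_t$ is drawn. Apply Jensen's inequality to each term of $F_T(\theta)=\sum_th_t(S_t\circ\dots\circ S_T(\theta))$.
\end{proof}

\subsection*{The potential}

Let $\alpha_t=(1+\frac1{\beta T})^{T-t}\in[1,1+2/\beta]$, and define
\begin{align*}
\Phi_t'&=U_t(\mu_t)+\frac{4\alpha_t}\eta\norm{\theta-\mu_t}^2_{V_t},\\
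\Phi_t&=\E_{\zeta\sim\cN(0,(V_t^+)^{-1})}\big[F_t^{V_t^+}(\mu_{t+1}+v\zeta)\big]+\frac{4\alpha_t}\eta\norm{\theta-\mu_{t+1}}^2_{V_t^+}.
\end{align*}
If $F$ is convex, so is $F^M$, being a supremum of convex functions. By Jensen's inequality and the definition of $F^M$,
\begin{equation}\label{eq:ends}
\Phi_T\ge F_T(\theta),\qquad\text{while}\qquad\Phi_0\le8\beta^2/\eta .
\end{equation}
We will also use that the Gaussian average of a convex function does not decrease when the covariance increases.

\begin{lemma}\label{lem:add}
$\Phi_t'\le\Phi_{t-1}+\inner{\hat x_t}{\mu_t}+\dfrac\kappa2+\dfrac{18\beta}\kappa\cW(V_t^{-1})$.
\end{lemma}
\begin{proof}
Let $h^0(w)=\max_{x\in D_t}\{\inner xw+\frac12\Delta_t(x)\}$. From $\inner au-\frac\eta\beta\norm a^2_{\Lambda_t^{-1}}\le\frac\beta{4\eta}\norm u^2_{\Lambda_t}$ we get $h_t(w+u)\le h^0(w)+\frac\beta{4\eta}\norm u_{\Lambda_t}^2$. The first two relations in \eqref{eq:rec} then give
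\[
H_t^{M_t}\le F_{t-1}^{V_{t-1}^+}+h^0 .
\]
With the third relation, $\Phi_t'\le\Phi_{t-1}+\E_\zeta h^0(\mu_t+v\zeta)$ for $\zeta\sim\cN(0,V_t^{-1})$. Finally,
\[
h^0(\mu_t+v\zeta)=\inner{\hat x_t}{\mu_t}+\max_{x\in D_t}\big\{v\inner x\zeta-\tfrac12\Delta_t(x)\big\},
\]
and $v\inner x\zeta\le\frac\kappa2\omega(x)+\frac{v^2}{2\kappa}\inner{\bar x}\zeta^2$, where $\kappa\omega(x)=\kappa+\Delta_t(x)$.
\end{proof}

\begin{lemma}\label{lem:step}
$\E_t\Phi_t\le\Phi_t'-\dfrac1\eta\norm{\theta-\mu_t}^2_{\Sigma_t}+\dfrac C\eta\Big(\tau_t+\norm{\hat z_t-z_t}_{V_t}^2+\dfrac1T\Big)$.
\end{lemma}
\begin{proof}
Drop the index $t$. Multiply parameters by $V^{1/2}$ and arms by $V^{-1/2}$, so that $V=I$. In these coordinates arms have norm at most $1/\beta$, $\tr\Sigma=\tau\le\beta^{-2}$, and $z=\eta\nabla U(\mu)$. Moreover $\Cov\nu\preceq2\Sigma$ and $\norm\nu\le(|y|+1)/\beta$. The matrices
\[
M=I+\beta\Sigma,\qquad\Pi=M^{-1},\qquad R=(I+\Sigma)^{-1},\qquad J=\Pi(\beta I+R)
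\]
are all functions of $\Sigma$. Write $e=\theta-\mu$ and $b=\frac\beta8\hat z=\frac\beta8z+r$, so that $\norm r_\Sigma\le\norm{\hat z-z}$. The new estimate $\mu^+$ satisfies
\begin{equation}\label{eq:moves}
\theta-\mu^+=R(e-\Sigma b-\nu),\qquad S(\mu^+)=\mu+J\Sigma e+\Pi R\Sigma b+J\nu .
\end{equation}

\emph{Step 1: the gain from contraction.} The linear part of $S$ is $\Pi$, and $MV^+M\succeq M+\beta\Sigma$. Hence $F^{V^+}\le H^{M+\beta\Sigma}\circ S$. Put $q=\beta\Pi\Sigma z$. For every $u$,
\[
\norm{u+q}_M^2-\norm u^2_{M+\beta\Sigma}=2\beta\inner u{\Sigma z}-\beta\norm u_\Sigma^2+\norm q_M^2\le(\beta+1)\norm z_\Sigma^2 .
\]
So $H^{M+\beta\Sigma}(w)\le\bar H(w-q)+\frac{\beta+1}{2\eta}\norm z_\Sigma^2$. By \eqref{eq:moves}, the first term of $\Phi_t$ is at most
\begin{equation}\label{eq:first}
\E_{\zeta\sim\cN(0,\Gamma)}\big[\bar H(\mu+\delta+J\nu+\zeta)\big]+\frac{\beta+1}{2\eta}\norm z_\Sigma^2,
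\end{equation}
where $\Gamma=v^2\Pi^2R$ and $\delta=\Sigma(Je+\Pi Rb-\beta\Pi z)$. Both are determined before $x_t$ is drawn.

\emph{Step 2: the noise.} We have $18\beta I\preceq\Gamma\preceq36\beta I$. Apply Lemma \ref{lem:gauss} to $g(w)=\bar H(\mu+\delta+\Gamma^{1/2}w)$ and $X=\Gamma^{-1/2}J\nu$. By Lemma \ref{lem:concave}(b) we may take $K=72\beta/\eta$.

Here $\norm X^2\le(|y|+1)^2/\beta$ and $\E\norm Z^2\le C/\beta$. Both $\sqrt\beta\norm X$ and $\sqrt\beta\norm Z$ thus have sub-Gaussian tails with absolute constants. As $\beta\ge C_0L^2$, each of $\norm X^2$ and $\norm Z^2$ exceeds $1/(8L)$ with probability at most $e^{-2L}$. By Cauchy--Schwarz, the error term of Lemma \ref{lem:gauss} is at most $Ce^{-L}/\eta$.

Since $1-(1+x)^{-2}\ge x$ on $[0,1/2]$,
\[
9\Cov(J\nu)\preceq18(\beta+1)^2\Sigma\preceq v^2\beta\Sigma\preceq v^2I-\Gamma .
\]
So after $J\nu$ is replaced by the Gaussian, the total covariance is at most $v^2I$. The first term of \eqref{eq:first} therefore has conditional mean at most $U(\mu+\delta)+C/(\eta T)$. By Lemma \ref{lem:concave}(b),
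\[
\eta U(\mu+\delta)\le\eta U(\mu)+\inner z\delta+\tfrac12\norm\delta_M^2 .
\]

\emph{Step 3: the drift.} By \eqref{eq:moves}, $\E_t\norm{\theta-\mu^+}^2_{V^+}\le\norm{e-\Sigma b}_R^2+2\tau$. Altogether, $\eta(\E_t\Phi_t-\Phi_t')\le\Xi+C(\tau+1/T)$, where
\[
\Xi=\inner z\delta+\tfrac12\norm\delta_M^2+\tfrac{\beta+1}2\norm z_\Sigma^2+4\alpha\big(\norm{e-\Sigma b}_R^2-\norm e^2\big).
\]
Diagonalize $\Sigma$. Then $\Xi$ is a sum over coordinates, and those with eigenvalue zero contribute nothing. Take a coordinate with eigenvalue $s\in(0,\beta^{-2}]$, and read $e,z,r,b,\Pi,R,J$ as scalars. For large $\beta$, the four terms of $\Xi$, divided by $s$, are at most
\begin{align*}
&Jez-\tfrac78(\beta-1)z^2+|rz|,\\
&\tfrac12(1+1/\beta)^3(|e|+|z|+|r|)^2\le(|e|+|z|+|r|)^2,\\
&\tfrac12(\beta+1)z^2,\\
&4\alpha R(-e^2-2eb+sb^2)\le-3e^2-\alpha\beta R\,ez+C(|er|+z^2+r^2),
\end{align*}
respectively. The two large multiples of $ez$ nearly cancel. Indeed,
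\[
J-\beta R=\frac{R(1+\beta s-\beta^2s)}{1+\beta s}\in[0,1]\qquad\text{and}\qquad0\le(\alpha-1)\beta R\le2 .
\]
The sum of the four terms is therefore at most
\[
-2e^2-\tfrac38\beta z^2+C(z^2+|ez|+|er|+|rz|+r^2).
\]
If $C_0$ is large enough, this is at most $-e^2+C'r^2$ for an absolute constant $C'$. Multiplying by $s$ and summing gives $\Xi\le-\norm e_\Sigma^2+C'\norm r_\Sigma^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

The update rule and Lemma \ref{lem:concave}(c) give $\norm{\mu_{t+1}}_{V_t^+}\le\norm{\mu_t}_{V_t}+|y_t|+T^2$. If all earlier rewards have $|y_s|\le T$, it follows from \eqref{eq:rec} that $\norm{\mu_t}\le6T^3$. As $\kappa\ge T^{-1/2}$, we then have $\omega\le(2T)^5$.

Call round $t$ \emph{good} if all its probes satisfy \eqref{eq:probe}. By Lemma \ref{lem:probe}, each round is good with probability at least $1-T^{-5}$.

Consider a good round. Since $\Sigma_t\succeq\frac12\bar u_0\bar u_0^\top$,
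\begin{equation}\label{eq:good1}
\frac{18\beta}\kappa\cW(V_t^{-1})\le\frac{36000\,m\beta}{\kappa}\,\tau_t\le\frac{3\tau_t}\eta .
\end{equation}
Next, for $x\in D_t$ and each $i\ge1$,
\[
\norm{\bar x}^2_{G_T^{-1}}\le\cW(G_{i-1}^{-1})\le1000\,m\norm{\bar u_i}^2_{G_{i-1}^{-1}} .
\]
Average over $i$, and use Lemma \ref{lem:info}(a) and $\Lambda_t\succeq G_T/(2T)$. This gives $\norm{\bar x}^2_{\Lambda_t^{-1}}\le8000m\beta^2$, that is, $\frac\eta\beta\norm x^2_{\Lambda_t^{-1}}\le\frac12(\kappa+\Delta_t(x))$. By \eqref{eq:hS},
\begin{equation}\label{eq:good2}
\max_{x\in D_t}f(x)\le h_t(\theta)+\kappa/2 .
\end{equation}
In every round, $\cW(V_t^{-1})\le m/\beta^2$ and $\Lambda_t^{-1}\preceq TI$. So \eqref{eq:good1} and \eqref{eq:good2} never fail by more than $CT$, and the rounds that are not good contribute at most $C$ in expectation.

Combining \eqref{eq:ends}, \eqref{eq:good1}, \eqref{eq:good2} and Lemmas \ref{lem:concave}(c) and \ref{lem:jensen}--\ref{lem:step}, we obtain
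\[
\E\sum_t\max_{x\in D_t}f(x)\le\E\sum_t\Big(\inner{\hat x_t}{\mu_t}+\kappa-\frac1\eta\norm{\theta-\mu_t}^2_{\Sigma_t}\Big)+\frac{C\beta^2}\eta .
\]
The definition of $p_t$ gives $\E_t\Delta_t(x_t)\le\kappa$. Hence $\E_tf(x_t)\ge\inner{\hat x_t}{\mu_t}-\kappa-\norm{\theta-\mu_t}_{\Sigma_t}$. Since $x-x^2/\eta\le\eta/4$ for all $x$,
\[
\E R_T\le2T\kappa+\frac{T\eta}4+\frac{C\beta^2}\eta .
\]
Finally $\eta\le\kappa$ and $\beta^2/\eta=16000\,m\beta^3/\kappa=16000\,T\kappa$. \qed

\section*{C. Proof of Theorem \ref{thm:lower}}

Put $L_Q=\ln(QT)$, $\lambda=T/(\ell d)\ge16d$ and $\rho=1/(12\sqrt{dL_Q})$.

\textbf{The short arms.} Split the coordinates into at most $2d/\ell$ blocks of size at most $\ell$. In each block take a $1/2$-net of the unit sphere with at most $5^\ell$ points. Let $D_0$ be the union of these nets, multiplied by $\ell^{-1/2}$. Every vector $w$ has a block of norm at least $\sqrt{\ell/(2d)}\,\norm w$, so
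\begin{equation}\label{eq:short}
\max_{x\in D_0}\inner xw\ge\frac{\norm w}{3\sqrt d}\qquad\text{for all }w .
\end{equation}
Also $|D_0|+1\le d5^\ell+1\le e^{3\ell}$.

\textbf{The environment.} Draw $\theta\sim\cN(0,I/\lambda)$. The rounds are divided into phases.
\begin{itemize}
\item For (a), let $p=\lceil\sqrt{2d}\rceil$ and $\chi=p^{-1/2}$. Use at most $p$ phases of at most $2T/p$ rounds each.
\item For (b), let $\chi=1$. Each round is a phase.
\end{itemize}
The environment maintains a Gaussian law $\cN(\hat\theta_t,A_t^{-1})$, which starts at the prior and is updated by Bayes' rule with each pair $(x_t,y_t)$. At the start of a phase, when this law is $\cN(\hat\theta,A^{-1})$, it draws a fresh $\zeta\sim\cN(0,I)$ and forms
\[
\xi=\chi A^{1/2}(\theta-\hat\theta)+\sqrt{1-\chi^2}\,\zeta .
\]
For (a) only, at the end of the phase it also updates the law with $\xi$, regarded as a noisy linear observation of $\theta$. This adds $\chi^2A/(1-\chi^2)$ to the precision matrix.

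Let $O_t$ be the orthogonal projection onto $\hat\theta_t^\perp$, and let $\xi_t$ be the vector $\xi$ of the phase containing $t$. The decision set is
\[
D_t=O_t\big(D_0\cup\{\rho\xi_t\}\big),
\]
where $\rho\xi_t$ is left out if its norm exceeds $1$. Ties are broken by a fixed order on $D_0$, with $\rho\xi_t$ last.

\textbf{A reference process.} Run the same interaction with the same random variables, except that queries to sets $D_s$ of the current phase are answered from $O_sD_0$. All the computations below concern this process.

Let $\cH_t$ be generated by the learner's random seed, the pairs $(x_s,y_s)$ with $s<t$ and, for (a), the vectors $\xi$ of completed phases. All the queries and answers up to round $t$, and the arm $x_t$, are $\cH_t$-measurable. For (b) this uses that the learner is current-set. Thus $\cN(\hat\theta_t,A_t^{-1})$ is the conditional law of $\theta$ given $\cH_t$, and the current $\zeta$ is independent of $(\theta,\cH_t)$. Since $x_t\in O_tD_0$,
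\begin{equation}\label{eq:zero}
\norm{x_t}^2\le1/\ell\qquad\text{and}\qquad\E[f(x_t)\mid\cH_t]=0 .
\end{equation}
With $(\hat\theta,A)$ taken at the start of the current phase, $\lambda I\preceq A\preceq A_t$. Given $\cH_t$, the vector $\xi_t$ is Gaussian, with
\[
\E[\xi_t\mid\cH_t]=\chi A^{1/2}(\hat\theta_t-\hat\theta)=:\bar\xi_t,\qquad \Cov(\xi_t\mid\cH_t)\preceq I,\qquad\Cov(\theta,\xi_t\mid\cH_t)=\chi A_t^{-1}A^{1/2}.
\]

\textbf{The long arm is valuable.} In (a), each of the at most $p-1$ updates with $\xi$ multiplies the trace of the precision by at most $(1-1/p)^{-1}$. So in both cases
\[
\tr A_t\le3(d\lambda+T/\ell)=6d\lambda .
\]
Consequently $\tr(A_t^{-1}A^{1/2})\ge\sqrt\lambda\,d^2/\tr A_t\ge d/(6\sqrt\lambda)$. The operator norm of $A_t^{-1}A^{1/2}$ is at most $\lambda^{-1/2}$. As $O_t\hat\theta_t=0$ and $I-O_t$ has rank at most one,
\[
\E[\inner{O_t\xi_t}\theta\mid\cH_t]=\chi\tr(O_tA_t^{-1}A^{1/2})\ge\frac{\chi}{\sqrt\lambda}\Big(\frac d6-1\Big)\ge\frac{\chi d}{12\sqrt\lambda} .
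\]
Let $Y=\sum_t\inner{\rho O_t\xi_t-x_t}\theta$. With \eqref{eq:zero},
\begin{equation}\label{eq:Y}
\E Y\ge\frac{T\rho\chi d}{12\sqrt\lambda}=\frac{\chi d}{144}\sqrt{\frac{\ell T}{L_Q}} .
\end{equation}

\textbf{The long arm stays hidden.} For (b), $\bar\xi_t=0$. For (a), $\bar\xi_t$ starts each phase at zero and has increments $g_tw_t$. Here $g_t$ is standard normal given $\cH_t$, and
\[
w_t=\frac{\chi A^{1/2}A_t^{-1}x_t}{(1+\norm{x_t}^2_{A_t^{-1}})^{1/2}},\qquad\norm{w_t}^2\le\frac{\chi^2}{\ell\lambda}=\frac{d}{pT} .
\]
These bounds sum to at most $2d/p^2\le1$ over a phase. The convexity of $s\mapsto\cosh\sqrt s$ implies that, for all vectors $a$ and $b$,
\[
\cosh\norm{a+b}+\cosh\norm{a-b}\le2\cosh\norm a\cosh\norm b .
\]
Applying this at each increment gives $\E\cosh(r\norm{\bar\xi_t})\le e^{r^2/2}$ for every $r>0$. Hence $\norm{\bar\xi_t}\le2\sqrt{L_Q}$ for all $t$, except with probability $2Te^{-2L_Q}$.

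Consider a query $w$ made in round $t$ to a set $D_s$ of the current phase. The vector $O_sw$ is $\cH_t$-measurable. So $\inner{\xi_t-\bar\xi_t}{O_sw}\le2\sqrt{L_Q}\norm{O_sw}$, except with probability $e^{-2L_Q}$. When both bounds hold,
\[
\inner{\rho O_s\xi_t}{w}\le4\rho\sqrt{L_Q}\,\norm{O_sw}=\frac{\norm{O_sw}}{3\sqrt d} .
\]
By \eqref{eq:short}, the true oracle then gives the same answer as the reference oracle.

\textbf{Conclusion.} Let $\mathcal E$ be the event that all the answers agree, that $\rho\norm{\xi_t}\le1$ for all $t$, and that $\norm\theta\le1$. Each $\xi_t$ is standard normal, and $\lambda\ge16d\ge16\ln T$. A union bound and Gaussian concentration give
\[
\mathbb P(\mathcal E^c)\le(3T+Q)e^{-2L_Q}+T^{-2}\le5T^{-2} .
\]
Each term of $Y$ is at most $(1+\rho\norm{\xi_t})\norm\theta$ in absolute value, and so has $L^2$ norm at most $1$. By Cauchy--Schwarz, $\E[|Y|\mathbf 1_{\mathcal E^c}]\le\sqrt5$.

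On $\mathcal E$ the true interaction coincides with the reference process, and its regret is at least $Y$. Regret is always nonnegative, so
\[
\E\big[R_T\mathbf 1\{\norm\theta\le1\}\big]\ge\E Y-\sqrt5 .
\]
The hypotheses force $d\ge\ell\ge16$, which makes the right side of \eqref{eq:Y} larger than $2\sqrt5$. Hence some fixed $\theta$ in the unit ball has expected regret at least half of that quantity. For (a) we have $\chi\ge d^{-1/4}/\sqrt2$, and for (b) we have $\chi=1$. \qed

\section*{D. Analysis of L-TS (Theorem \ref{thm:oblivious})}

Fix a round $t$, and let $r(x)=\max_{x'\in D_t}f(x')-f(x)$. Write $\Delta^j$ for the gap in \eqref{eq:gap} computed from $\mu_t^j$. At level $j$, the quantities $\omega$, $\bar x$ and $\cW$ are those defined by $\mu_t^{j-1}$ and $\kappa_j$. Put
\[
E_j=\max_{x\in D_t}\inner{\bar x}{\mu_t^j-\theta}^2,\qquad\delta_j=\max_{x\in D_t}\Big(|\inner x{\mu_t^j-\theta}|-\tfrac12r(x)\Big)\ge0 .
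\]
For such a quantity $X$, let $[X]$ denote its expectation averaged over $t=1,\dots,T$.

\textbf{Estimation error.} Condition on all the learner's randomness and on the rewards of the levels below $j$. Those levels never use the data of level $j$, and the sets are fixed in advance. So the arms of level $j$ are now fixed, and their noises are independent and $1$-sub-Gaussian. With $V=V_t^j$,
\[
\mu_t^j-\theta=-V^{-1}\theta+V^{-1}\sum_{s<t:\,j_s=j}\epsilon_sx_s .
\]
For the first term, $\inner{\bar x}{V^{-1}\theta}^2\le\norm{\bar x}^2_{V^{-1}}\le\cW(V^{-1})$.

For the second we use a standard consequence of symmetrization and the contraction principle \citep[Lemmas 4.6 and 6.3]{lt}. If the $\epsilon_s$ are independent and $1$-sub-Gaussian and the $g_s$ are independent standard normals, then $\E\norm{\sum_s\epsilon_sw_s}^2\le C\,\E\norm{\sum_sg_sw_s}^2$ for every seminorm and all fixed vectors $w_s$. Here the Gaussian sum has covariance at most $V^{-1}$. Hence $\E E_j\le C\,\E\cW(V^{-1})$.

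If all earlier rewards have $|y_s|\le T$, then $\norm{\mu_t^{j-1}}\le T^2$ and Lemma \ref{lem:probe} applies. The level $j_t$ is independent of the past, and the probed arm is played with probability $1/\omega(u)$. Therefore
\[
q_j\,\E\cW(V^{-1})\le1000\,m\,\E\big[\mathbf 1\{j_t=j\}\norm{x_t}^2_{V^{-1}}\big]+mT^{-5}.
\]
Sum over $t$, and use Lemma \ref{lem:info}(a) and $\frac34\cdot4^{j-n}\le q_j\le4^{j-n}$. This gives
\[
[E_j]\le\frac{Cm(1+\gamma_T)}{q_jT}\le C'\kappa_j^2 .
\]

\textbf{Induction over the levels.} The definition of $\delta_j$ implies, for $x\in D_t$,
\[
\Delta^j(x)\le\tfrac32r(x)+2\delta_j\qquad\text{and}\qquad r(x)\le2\Delta^j(x)+4\delta_j .
\]
Moreover,
\[
|\inner x{\mu_t^j-\theta}|\le\sqrt{\omega(x)E_j}\le\tfrac18\big(\kappa_j+\Delta^{j-1}(x)\big)+2E_j/\kappa_j .
\]
Together these give $\delta_j\le\frac14\delta_{j-1}+\frac18\kappa_j+2E_j/\kappa_j$. We have $\delta_0\le1\le\kappa_0$ and $\kappa_{j-1}=2\kappa_j$. By induction, $[\delta_j]\le C\kappa_j$ for all $j$.

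In a round of level $j$, the conditional mean of $\Delta^{j-1}(x_t)$ is at most $\kappa_j$. So that of $r(x_t)$ is at most $2\kappa_j+4\delta_{j-1}$. We conclude that
\[
\E R_T\le T\sum_{j=1}^nq_j\big(2\kappa_j+4[\delta_{j-1}]\big)\le CT\sum_{j=1}^nq_j\kappa_j\le2C\sqrt{m(1+\gamma_T)T}.
\]
\qed

\end{document}
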